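# Sharp Spark Thresholds for Uniqueness and Multiplicity in Weighted Sparse Decomposition with Negative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sparse decomposition selects a solution of an underdetermined real linear system by charging a known weight, possibly negative, for each atom used. Delfi et al. gave a spark condition for uniqueness under two side hypotheses. We remove both hypotheses and obtain, for every real weight vector, the weakest uniqueness condition that uses only the size and spark of the matrix. We then study what the spark guarantees beyond uniqueness. For every $L$ we give a level below which there are at most $L$ solutions. If the number $m$ of atoms exceeds the spark by at least $L$, this level is optimal up to $(L+1)^2$ times the largest positive weight. Our main result is a sharp transition at a weighted Johnson radius $J$. Suppose that the positive weights have bounded ratio, and that the spark lies a constant fraction of $m$ above the number of nonpositive weights and below $m$. Measure cost from its least possible value. Then every system has at most $1/\varepsilon$ solutions of cost at most $(1-\varepsilon)J$, while some real full-spark system has $2^{\Omega(m)}$ solutions of cost at most $(1+\varepsilon)J$.**

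***Index Terms*—Weighted sparse decomposition, Negative weights, Spark, Uniqueness, Johnson bound**

## I. Introduction

Many signal processing tasks require writing a vector as a combination of a few columns, or atoms, of a given matrix [1]. The underlying system is

$$\mathbf{As}=\mathbf b, \tag{1}$$

where $\mathbf A$ is a real $n\times m$ matrix of rank $n<m$. If using atom $i$ costs $w_i$, a decomposition is chosen by solving

$$P_{0,\mathbf w}:\quad \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad \text{s.t.}\quad \mathbf{As}=\mathbf b. \tag{2}$$

This problem was studied for positive weights in [2], and for weights of either sign by Delfi et al. [3]. Negative weights appear in MAP estimation. An atom that is active with prior probability $p_i$ receives the weight $\ln[(1-p_i)/p_i]$, which is negative when $p_i>1/2$.

The main theorem of [3] certifies a solution as the unique minimizer when its weighted norm is below a threshold. It restricts the number of negative weights and assumes that the unknown minimizer is sparse. Its threshold is attained in an example, but is not optimal for general weights.

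We strengthen that theorem in two ways. First, we give the optimal spark-based uniqueness condition for every weight vector, with no side hypotheses (Theorem 1). Second, we treat uniqueness as the case $L=1$ of a wider question: below which level can (1) have at most $L$ solutions? Theorem 2 gives such a level, and Theorem 3 shows that it is optimal up to an additive term. Theorem 4, the main result, locates the point at which the worst-case number of solutions jumps from bounded to exponential, provided that an explicit size parameter of the weights is large.

Section II states these results and relates them to earlier work. Section III applies them to the experiment of [3] and to unweighted decomposition, and Section IV concludes. The proofs are collected in the appendix.

## II. Uniqueness and Multiplicity

### A. Uniqueness

Let $\sigma=\mathrm{Spark}(\mathbf A)$ be the least number of nonzero entries in a nonzero null vector of $\mathbf A$. Then $\sigma\le n+1$, and $\mathbf A$ has *full spark* if equality holds. Write $[k]=\{1,\dots,k\}$. We order the atoms so that $w_1\le\dots\le w_m$, and put $w(T)=\sum_{i\in T}w_i$ and $S_{\mathbf w}(k)=w([k])$.

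For unit weights, a solution with fewer than $\sigma/2$ nonzero entries is the unique minimizer [4]. For positive weights, [2] gives the condition $\|\mathbf s\|_{0,\mathbf w}<S_{\mathbf w}(\sigma)/2$. For signed weights, the condition of [3] is

$$\|\mathbf s\|_{0,\mathbf w}<\frac{S_{\mathbf w}(\sigma)}2+|w_1|\Big(\frac\sigma2-n+1\Big). \tag{3}$$

It assumes that at most $n$ weights are negative (H1) and that the minimizer has at most $n-1$ nonzero entries (H2). The proof in [3] applies H2 to both vectors being compared.

We use the following notation:

$$N=\{i:w_i\le0\},\qquad t=|N|,\qquad v_i=\max(w_i,0).$$

No vector has weighted norm below $w(N)$, so we measure cost by the *excess*

$$\operatorname{ex}(\mathbf s)\triangleq\|\mathbf s\|_{0,\mathbf w}-w(N).$$

If $\mathbf s$ has support $S$, then

$$\operatorname{ex}(\mathbf s)=v(S)+\sum_{i\in N\setminus S}|w_i|\ \ge\ v(S), \tag{4}$$

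with equality when $N\subseteq S$.

Let $R(S)$ be the sum of the $\sigma-|S\cup N|$ smallest weights outside $S\cup N$, with $R(S)=0$ if $|S\cup N|\ge\sigma$. Finally, let

$$\tau\triangleq\min_{T\subseteq[\sigma]}\max\{v(T),\,v([\sigma]\setminus T)\}\ \ge\ \frac{S_{\mathbf v}(\sigma)}2 .$$

**Theorem 1:** Let $\mathbf w\in\mathbb R^m$ be arbitrary, and let $\mathbf s$ be a solution of (1) with support $S$.

(a) If $\operatorname{ex}(\mathbf s)<R(S)$, then $\mathbf s$ is the unique solution of $P_{0,\mathbf w}$.

(b) If $\operatorname{ex}(\mathbf s)\ge R(S)$, there is an $n\times m$ matrix $\mathbf A'$ of rank $n$ and spark $\sigma$ such that $\mathbf s$ is not the unique minimizer for the data $(\mathbf A',\mathbf A'\mathbf s)$. If $\mathbf A$ has full spark, some vector with support $S$ fails in this way for $\mathbf A$ itself.

(c) The vector $\mathbf s$ is the unique solution of $P_{0,\mathbf w}$ whenever

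$$\|\mathbf s\|_{0,\mathbf w}<w(N)+\tau. \tag{5}$$

For every choice of $\mathbf w,n,m,\sigma$, no larger threshold is valid for all matrices with these parameters.

*Remark 1:* For nonnegative weights, the test in (a) has the form of the acceptance criterion of Taipale and Pursley in soft decoding [5]. For positive weights, the min–max expression in $\tau$ corresponds to the correction radius in the weighted Hamming metric [6]. Theorem 1 extends these ideas to signed weights. Unlike (3), condition (5) contains the condition of [2].

If a sparsity bound such as H2 is known, it can still be used.

**Proposition 1:** Define

$$\Gamma_k=\tfrac12\min\{S_{\mathbf w}(u)+S_{\mathbf w}(j):\ \sigma\le u\le m,\ \ 0\le j\le u,\ \ u+j\le2k\},$$

with $\min\emptyset=\infty$. A solution of (1) with at most $k$ nonzero entries and weighted norm below $\Gamma_k$ is the unique minimizer among solutions with at most $k$ nonzero entries. The right side of (3) is at most $\Gamma_{n-1}$. If $t\le n-3$, it is also at most the right side of (5).

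Thus the theorem of [3] follows from Proposition 1, and H2 is superfluous in it when $t\le n-3$.

### B. The Number of Solutions

For an integer $L\ge1$, define

$$J_L\triangleq\min\Big\{\sum_i v_i\Big(1-\frac{z_i}{L+1}\Big):\ z_i\in\{0,\dots,L+1\},\ \sum_i z_i(z_i-1)\le(m-\sigma)L(L+1)\Big\}. \tag{6}$$

In particular, $J_1=S_{\mathbf v}(\sigma)/2$. The continuous counterpart of (6) is

$$J\triangleq\min\Big\{\sum_i v_i(1-y_i):\ \mathbf y\in[0,1]^m,\ \sum_i y_i^2\le m-\sigma\Big\}. \tag{7}$$

When $t<\sigma<m$, the minimum in (7) is positive and is attained at

$$y_i=\min(1,v_i/\theta),\qquad\text{where }\theta>0\text{ satisfies }\sum_i y_i^2=m-\sigma. \tag{8}$$

Such a $\theta$ exists by continuity. This $y_i$ maximizes $v_iy-\theta y^2/2$ over $y\in[0,1]$, and summing over $i$ proves optimality.

**Theorem 2:** For every $\mathbf w\in\mathbb R^m$, every matrix of spark $\sigma$ and every $\mathbf b$, at most $L$ solutions of (1) satisfy

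$$\|\mathbf s\|_{0,\mathbf w}<w(N)+J_L.$$

Moreover, $J_L\ge \frac{L}{L+1}J$.

The proof uses the double counting behind the Johnson bound [7], whose weighted forms are familiar from list decoding [8], [9]. That argument uses only the supports of pairs of solutions. It ignores the fact that all the solutions lie in one real affine space, which might be expected to force a better bound. The next two theorems show that essentially no better bound holds.

### C. Tightness

**Theorem 3:** Let $L\ge1$, $\sigma=n+1$ and $m\ge\sigma+L$. For every $\mathbf w\in\mathbb R^m$, some real full-spark $n\times m$ system has $L+1$ distinct solutions of excess at most $J_L+(L+1)^2v_m$.

The error term in Theorem 3 grows with $L$, so that theorem cannot produce exponentially many solutions near $J$. To state a result that does, take $\mathbf y$ from (8) and put

$$K\triangleq\sum_i y_i^2(1-y_i).$$

**Theorem 4:** For every $\varepsilon\in(0,1)$ there are $c>0$ and $K_0>0$, depending only on $\varepsilon$, with the following property. Let $\mathbf w\in\mathbb R^m$ and $\sigma=n+1$ satisfy $t<\sigma<m$ and $K\ge K_0$. Then there are a real full-spark $n\times m$ matrix $\mathbf A$ and a vector $\mathbf b$ such that at least $2^{cK}$ solutions of (1) satisfy

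$$\|\mathbf s\|_{0,\mathbf w}\le w(N)+(1+\varepsilon)J.$$

**Corollary 1:** Fix $\varepsilon,\alpha\in(0,1)$ and $\rho\ge1$. Suppose that the ratio of any two positive weights is at most $\rho$, and that $\min(\sigma-t,\,m-\sigma)\ge\alpha m$. The magnitudes of the negative weights are unrestricted.

(a) Every system of spark $\sigma$ has at most $1/\varepsilon$ solutions of excess at most $(1-\varepsilon)J$.

(b) For all sufficiently large $m$, some real full-spark $(\sigma-1)\times m$ system has at least $2^{c'm}$ solutions of excess at most $(1+\varepsilon)J$, where $c'=c'(\varepsilon,\alpha,\rho)>0$.

*Remark 2:* A solution of excess below $S_{\mathbf v}(\sigma)$ has fewer than $\sigma$ nonzero entries, by (4), and is therefore determined by its support. Hence there are at most $2^m$ such solutions. The exponential order in Corollary 1(b) is thus optimal whenever $(1+\varepsilon)J<S_{\mathbf v}(\sigma)$.

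*Remark 3:* Tightness of the Johnson bound has been studied over finite fields, for MDS codes [10], binary linear codes [11] and Reed–Solomon codes [12]. Those constructions do not directly give real matrices. To our knowledge, Theorem 4 is new even for unit weights.

Its main ingredient, Lemma 3, is a real analogue of the locally dense codes of [13], with sparsity proportional to the length. The closest earlier construction is that of Bhattiprolu and Lee [14], who build on [15]. They use kernels of random sign matrices that contain many sparse vectors, although every two-dimensional subspace has a much larger support. We borrow this idea, and use sparse integer matrices and reduction modulo a prime to reach proportional sparsity. The passage from Lemma 3 to Theorem 4 is a weighted version of distance amplification by sampling [16].

## III. An Application Example

The experiment of [3] uses a random $100\times300$ matrix, which we take to have full spark, so that $\sigma=101$. The first $t$ weights equal $-0.9$ and the others equal $1.2$, with $1\le t\le120$. The target $\mathbf s$ has support $[60]$.

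Its excess is $1.2(60-t)$ for $t\le60$, and $0.9(t-60)$ otherwise. For $t\le101$,

$$\tau=1.2\Big\lceil\frac{101-t}2\Big\rceil,\qquad R([60])=1.2\,\big(101-\max(t,60)\big),$$

and the right side of (3) is $16.95-1.05t$. Substitution gives Table I.

**TABLE I.** Values of $t$ for which $\mathbf s$ is certified as the unique minimizer

| Condition | Range |
|---|---|
| Condition (3), from [3] | $53\le t\le67$ |
| Theorem 1(c) | $20\le t\le76$ |
| Theorem 1(a) | $20\le t\le83$ |

The last range is exact. By Theorem 1(b), for every other $t$ some vector with support $[60]$ is not the unique minimizer for that same matrix.

Theorem 2 remains informative outside this range. If all positive weights equal $\beta$ and $t<\sigma<m$, then (8) gives

$$J=\beta\Big(m-t-\sqrt{(m-t)(m-\sigma)}\Big).$$

At $t=19$ we have $\operatorname{ex}(\mathbf s)=49.2$ and $\frac{12}{13}J>49.3$. So $\mathbf s$ is one of at most 12 solutions whose weighted norm does not exceed its own.

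As a second example, take unit weights and full-spark matrices with $n/m\to3/4$, and fix a small $\varepsilon>0$. The spark guarantees uniqueness up to sparsity about $3m/8$. The number of solutions stays bounded up to sparsity $(1/2-\varepsilon)m$. It can be exponential in $m$ at sparsity $(1/2+\varepsilon)m$, although it remains finite up to sparsity $n$.

## IV. Conclusion

We found the optimal spark-based uniqueness condition for weighted sparse decomposition with arbitrary real weights, and extended it to a bound on the number of solutions below a given level. For comparable positive weights and proportional dimensions, the worst-case number jumps from bounded to exponential at the weighted Johnson radius. The lower bounds concern specially constructed matrices, and they count solutions below a level rather than exact ties for the minimum.

## Appendix

We write $\mathbb R^T$ for the space of vectors supported in $T$. The support of a subspace is the union of the supports of its vectors. We repeatedly use the fact that a real vector space is not a finite union of proper subspaces. We also use that distinct solutions of (1), with supports $S$ and $S'$, differ by a null vector, so

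$$|S\cup S'|\ge\sigma. \tag{9}$$

**Lemma 1:** Let $1\le\sigma\le n+1\le m$. Let $V\subseteq\mathbb R^m$ be a subspace whose nonzero vectors have at least $\sigma$ nonzero entries, with $\dim V\le m-n$. Then $V$ lies in the kernel of an $n\times m$ matrix of rank $n$ and spark at least $\sigma$. The dimension assumption is automatic if $\sigma=n+1$.

*Proof:* Suppose $\dim V<m-n$. The spaces $V+\mathbb R^T$ with $|T|=\sigma-1$ are proper, so some $\mathbf g$ lies outside all of them. Every nonzero vector of $V+\mathbb R\mathbf g$ then has at least $\sigma$ nonzero entries. Repeat until the dimension is $m-n$, and take a matrix with this kernel.

If $\sigma=n+1$, then $V\cap\mathbb R^{[n]}=\{\mathbf 0\}$, which gives $\dim V\le m-n$. ■

**Lemma 2:** Let $\sigma=n+1\le m$. Let $X\subseteq\mathbb R^M$ be an affine subspace, let $F\subseteq X$ be finite, and let $B_1,\dots,B_m\subseteq[M]$. Suppose that the support of every nonzero difference of points of $X$ meets $B_i$ for at least $\sigma+M-1$ indices $i$. Then some full-spark $n\times m$ system has distinct solutions $\mathbf s_{\mathbf x}$, $\mathbf x\in F$, with

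$$\operatorname{supp}\mathbf s_{\mathbf x}=\{i:B_i\cap\operatorname{supp}\mathbf x\ne\emptyset\}.$$

*Proof:* Choose $\mathbf g_i\in\mathbb R^{B_i}$ for $i=1,\dots,m$ in turn. Require $\mathbf g_i$ to avoid each of the following subspaces that does not contain $\mathbb R^{B_i}$:

- the spaces $\mathbf x^\perp$, for $\mathbf x\in F$;
- the spans of subsets of $\{\mathbf g_1,\dots,\mathbf g_{i-1}\}$.

Let $\mathbf G$ have rows $\mathbf g_i^T$. By the first requirement, $\mathbf s_{\mathbf x}=\mathbf{Gx}$ has the stated support for every $\mathbf x\in F$.

Let $\mathbf h\ne\mathbf 0$, and let $\Lambda$ be the set of $i$ such that $B_i$ meets $\operatorname{supp}\mathbf h$ but $\mathbf g_i^T\mathbf h=0$. Suppose some $\mathbf g_i$ with $i\in\Lambda$ were spanned by earlier rows indexed by $\Lambda$. By the second requirement, that span would contain $\mathbb R^{B_i}$. This would give $\mathbb R^{B_i}\subseteq\mathbf h^\perp$, a contradiction. So the rows indexed by $\Lambda$ are independent vectors in $\mathbf h^\perp$, and $|\Lambda|\le M-1$.

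It follows that $\|\mathbf{Gh}\|_0\ge\sigma$ for every nonzero $\mathbf h\in X-X$. In particular, $\mathbf G$ is injective on $X$. Lemma 1, applied to $\mathbf G(X-X)$, gives a full-spark matrix $\mathbf A$ that is constant on $\mathbf GX$. Take $\mathbf b$ to be that constant value. ■

**Lemma 3:** For every $\eta\in(0,1/2]$ there are integers $\Delta,k_0$ with the following property. For all $k\ge k_0$, some affine subspace $X\subseteq\mathbb R^{\Delta k}$ contains $2^k$ points with exactly $k$ nonzero entries, while any two distinct points of $X$ differ in at least $(2-\eta)k$ entries.

*Proof:* Put $a=\lceil10/\eta\rceil$, and choose a prime $q$ so large that $q\ge8(72\ln q)^a$. In particular, $q\ge30\cdot2^a\ge300$. Set

$$\lambda=8\ln q,\qquad \Delta=q^{a+1},\qquad k_0=\lceil\lambda\rceil,\qquad M=\Delta k,\qquad r=ak.$$

Let $\mathbf H$ be a random $r\times M$ integer matrix with independent entries. With probability $\lambda/k$ an entry is drawn uniformly from $\{0,\dots,q-1\}$, and otherwise it is $0$. Write $\ker_q\mathbf H$ for its kernel over $\mathbb F_q$.

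*Step 1: Most $k$-sets are safe.* Call a subspace of $\mathbb F_q^M$ *spread* if each of its nonzero vectors has at least $k/4$ nonzero entries. Call a $k$-set $S\subseteq[M]$ *safe* if, for $j=1,2$, every spread $j$-dimensional subspace $U\subseteq\ker_q\mathbf H$ satisfies

$$|\operatorname{supp}U\setminus S|\ge(j-\eta)k.$$

Fix a spread subspace $U$ of dimension $j\in\{1,2\}$. A nontrivial additive character of $\mathbb F_q$, evaluated at an entry of $\mathbf H$, has mean $1-\lambda/k$. By orthogonality of characters, a given row annihilates $U$ with probability

$$q^{-j}\sum_{\mathbf u\in U}(1-\lambda/k)^{\|\mathbf u\|_0}\le q^{-j}\big(1+q^2e^{-\lambda/4}\big)=2q^{-j}.$$

Now fix $S$. A $j$-dimensional subspace violating safety is supported in $S\cup T$ for some $T$ of size $\lfloor(j-\eta)k\rfloor$. We have $\binom Mu\le(eM/u)^u$, and this bound increases with $u$ for $u\le M$. So the number of sets $T$ is at most

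$$(2e\Delta)^{(j-\eta)k}\le30^k\Delta^{(j-\eta)k}.$$

Since $|S\cup T|\le3k$, each set $S\cup T$ supports at most $q^{6k}$ subspaces of dimension $j$. The probability of a violation in dimension $j$ is therefore at most

$$\Big[30\,q^{(a+1)(j-\eta)+6}\,(2q^{-j})^a\Big]^k\le\big[30\cdot2^a\,q^{8-a\eta}\big]^k\le q^{-k}.$$

Hence $S$ is unsafe with probability at most $2q^{-k}$.

The sum of all entries of $\mathbf H$ has mean at most $a\lambda qM/2$. By Markov's inequality, the following two statements hold together with probability at least $1/4$:

- at most $8q^{-k}\binom Mk$ of the $k$-sets are unsafe;
- the entries of $\mathbf H$ sum to at most $a\lambda qM$.

Fix such an $\mathbf H$.

*Step 2: Removing short null vectors.* A safe set exists and $\eta\le1/2$, so no vector of $\ker_q\mathbf H$ has support size in $[k/4,k/2)$. Among the vectors of $\ker_q\mathbf H$ with support size below $k/4$, including $\mathbf 0$, take one with the largest support, and call that support $C$.

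No nonzero vector of $\ker_q\mathbf H$ with support size below $k/4$ is supported outside $C$. Otherwise, adding it to the chosen vector would give a support of size greater than $|C|$ and less than $k/2$, which is impossible. Thus every subspace of $\ker_q\mathbf H$ supported outside $C$ is spread.

Let $I$ index the columns outside $C$ whose entries sum to at most $2a\lambda q$. Then $|I|\ge M/2-k/4\ge M/3$.

*Step 3: Many safe sets have the same image.* Since $8e/q\le1/12$, the number of safe $k$-subsets of $I$ is at least

$$(\Delta/3)^k-8(e\Delta/q)^k\ge(\Delta/4)^k.$$

Let $S$ be such a subset, with indicator vector $\mathbf 1_S$. Computed over the integers, $\mathbf H\mathbf 1_S$ has nonnegative entries with sum at most $2\lambda qr$. The number of such integer vectors is

$$\binom{r+\lfloor2\lambda qr\rfloor}{r}\le(9\lambda q)^{ak}.$$

The choice of $q$ gives $\Delta/4\ge2(9\lambda q)^a$. So there is a family $\mathcal F$ of $2^k$ safe subsets of $I$ with the same image $\mathbf H\mathbf 1_S$.

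Fix $S_0\in\mathcal F$, and define the real spaces

$$Y=\{\mathbf x\in\mathbb R^I:\mathbf{Hx}=\mathbf 0\},\qquad W=Y+\mathbb R\mathbf 1_{S_0}.$$

Then $W$ contains $\mathbf 1_S$ for every $S\in\mathcal F$, and $Y$ has codimension at most one in $W$.

*Step 4: Planes in $W$ have large support.* Suppose $T\subseteq I$ supports a $j$-dimensional subspace of $Y$, with $j\in\{1,2\}$. The columns of $\mathbf H$ indexed by $T$ then have real rank at most $|T|-j$. Reduction modulo $q$ cannot increase rank, so $T$ also supports a $j$-dimensional subspace of $\ker_q\mathbf H$. That subspace is spread by Step 2. Since $S_0$ is safe,

$$|T\setminus S_0|\ge(j-\eta)k. \tag{10}$$

Now let $U\subseteq W$ be a two-dimensional subspace with support $T$. There are two cases.

1) If $\mathbf 1_{S_0}\in U$, then $S_0\subseteq T$. Also $U\cap Y\ne\{\mathbf 0\}$. By (10) with $j=1$, we get $|T|\ge k+(1-\eta)k$.

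2) If $\mathbf 1_{S_0}\notin U$, then $U+\mathbb R\mathbf 1_{S_0}$ has dimension three. It meets $Y$ in dimension at least two and is supported in $T\cup S_0$. Applying (10) to $T\cup S_0$ with $j=2$ gives $|T\setminus S_0|\ge(2-\eta)k$.

In both cases, $|T|\ge(2-\eta)k$.

*Step 5: Taking an affine section.* By Step 4, a set of size below $(2-\eta)k$ supports at most one line of $W$ through the origin. So the nonzero vectors of $W$ with fewer than $(2-\eta)k$ nonzero entries lie on finitely many such lines. Choose a linear functional $\ell$ that vanishes identically on none of them, and put

$$X=\{\mathbf x\in W:\ell(\mathbf x)=1\}.$$

A nonzero difference of points of $X$ lies in $W\cap\ker\ell$, so it has at least $(2-\eta)k$ nonzero entries. Since $k<(2-\eta)k$, we have $\ell(\mathbf 1_S)\ne0$ for $S\in\mathcal F$. The vectors $\mathbf 1_S/\ell(\mathbf 1_S)$ are the required $2^k$ points. ■

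*Proof of Theorem 1:* (a) Let $\mathbf s'\ne\mathbf s$ be a solution with support $S'$. By (9), $S'$ has at least $\sigma-|S\cup N|$ elements outside $S\cup N$. Hence (4) gives

$$\operatorname{ex}(\mathbf s')\ge v(S')\ge R(S)>\operatorname{ex}(\mathbf s).$$

(b) We construct $\mathbf s'$ with $\operatorname{ex}(\mathbf s')\le\operatorname{ex}(\mathbf s)$ such that $\mathbf h=\mathbf s-\mathbf s'$ has a support $D$ of size exactly $\sigma$.

1) If $|S\cup N|\ge\sigma$, choose $D\subseteq S\cup N$ of size $\sigma$. Put $s_i'=s_i$ outside $D$, and choose $s_i'\notin\{0,s_i\}$ on $D$. The support gains only indices of $N$, so the excess does not increase.

2) Otherwise, let $Q$ index the $\sigma-|S\cup N|$ smallest weights outside $S\cup N$. Choose $\mathbf s'$ with support $N\cup Q$ and with $s_i'\ne s_i$ on that set. Then $D=S\cup N\cup Q$, and $\operatorname{ex}(\mathbf s')=R(S)\le\operatorname{ex}(\mathbf s)$.

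Lemma 1, applied to $\mathbb R\mathbf h$, gives $\mathbf A'$. Its spark is exactly $\sigma$ because $\mathbf A'\mathbf h=\mathbf 0$.

If $\mathbf A$ has full spark, it has a null vector $\mathbf g$ with support $D$. Multiply $s_i$ and $s_i'$ by $g_i/h_i$ for each $i\in D$. Both supports are preserved, and the two vectors now differ by $\mathbf g$.

(c) Let $\mathbf s'\ne\mathbf s$ be a solution with support $S'$. By (9), we can choose $i_1<\dots<i_\sigma$ in $S\cup S'$. Put $T=\{j:i_j\in S\}$. Since $v_{i_j}\ge v_j$, (4) gives

$$\operatorname{ex}(\mathbf s)\ge v(T),\qquad \operatorname{ex}(\mathbf s')\ge v([\sigma]\setminus T).$$

One of the two right sides is at least $\tau$. So $\operatorname{ex}(\mathbf s)<\tau$ forces $\operatorname{ex}(\mathbf s')\ge\tau$.

For optimality, take $T\subseteq[\sigma]$ with $v(T)=\tau\ge v([\sigma]\setminus T)$. Choose two vectors with supports $N\cup T$ and $N\cup([\sigma]\setminus T)$ that differ exactly on $[\sigma]$. By Lemma 1, they solve a common system of rank $n$ and spark $\sigma$. The first has excess $\tau$, and the second has excess at most $\tau$. ■

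*Proof of Proposition 1:* Let $S,S'$ be the supports of distinct solutions with at most $k$ nonzero entries. Put $u=|S\cup S'|$ and $j=|S\cap S'|$. By (9), this pair is admissible in the definition of $\Gamma_k$. Therefore

$$w(S)+w(S')=w(S\cup S')+w(S\cap S')\ge S_{\mathbf w}(u)+S_{\mathbf w}(j)\ge2\Gamma_k,$$

which proves the first claim.

Every weight is at least $-|w_1|$. So every pair that is admissible for $k=n-1$ satisfies

$$S_{\mathbf w}(u)+S_{\mathbf w}(j)\ge S_{\mathbf w}(\sigma)-|w_1|(u-\sigma+j)\ge S_{\mathbf w}(\sigma)-|w_1|(2n-2-\sigma).$$

The last expression is twice the right side of (3), which proves the second claim.

If $t\le n-3$, the pair $u=\max(\sigma,t)$, $j=t$ is admissible. For this pair, $S_{\mathbf w}(u)+S_{\mathbf w}(j)=2w(N)+S_{\mathbf v}(\sigma)\le2(w(N)+\tau)$. This proves the third claim. ■

*Proof of Theorem 2:* Take $L+1$ distinct solutions, and let $z_i$ be the number of them that vanish at $i$. By (9), each ordered pair of them has at most $m-\sigma$ common zeros. Summing over the pairs shows that $\mathbf z$ is feasible in (6). By (4), the mean excess of these solutions is at least

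$$\sum_i v_i\Big(1-\frac{z_i}{L+1}\Big)\ge J_L.$$

So they cannot all have excess below $J_L$.

For any $\mathbf z$ feasible in (6), put $y_i=\max(z_i-1,0)/L\in[0,1]$. Then

$$y_i^2\le\frac{z_i(z_i-1)}{L(L+1)},\qquad 1-y_i\le\frac{L+1}L\Big(1-\frac{z_i}{L+1}\Big).$$

Thus $\mathbf y$ is feasible in (7), and $J\le\frac{L+1}LJ_L$. ■

*Proof of Theorem 3:* Take an optimal $\mathbf z$ in (6). We may assume that $z_i=0$ for $i\in N$. Lowering an entry $z_i\ge2$ by one reduces $\sum_i z_i(z_i-1)$ by at least $2$, and raises the objective by at most $v_m/(L+1)$. Since $m\ge\sigma+L$, after at most $L^2(L+1)/2$ such steps we have

$$\sum_i z_i(z_i-1)\le(m-\sigma-L)L(L+1),$$

with objective at most $J'=J_L+L^2v_m/2$.

We next decide which solutions vanish at each index, by rounding in the manner of [17]. Consider variables $\pi_{i,Z}\ge0$, for $i\notin N$ and $Z\subseteq[L+1]$. Impose $\sum_Z\pi_{i,Z}=1$ for each $i$, together with

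$$\sum_i\sum_{Z\supseteq\{j,l\}}\pi_{i,Z}\le m-\sigma-L\qquad(1\le j<l\le L+1),$$

$$\sum_i v_i\sum_{Z\not\ni j}\pi_{i,Z}\le J'\qquad(1\le j\le L+1).$$

This polytope is nonempty, because we may take $\pi_{i,\cdot}$ uniform on the sets of size $z_i$. Apart from nonnegativity, it is defined by $m-t$ equations and $d=(L+1)(L+2)/2$ inequalities. A vertex therefore has at most $m-t+d$ positive coordinates. At a vertex, all but at most $d$ indices $i\notin N$ put their whole mass on a single set $Z_i$.

Set $Z_i=\emptyset$ for the exceptional indices and for $i\in N$. Each pair $\{j,l\}$ now lies in at most $m-\sigma-L$ of the sets $Z_i$. For each $j$,

$$\sum_{i:\,j\notin Z_i}v_i\le J'+dv_m\le J_L+(L+1)^2v_m. \tag{11}$$

Apply Lemma 2 with $M=L+1$, $B_i=[M]\setminus Z_i$, $X=\{\mathbf x:\sum_jx_j=1\}$, and $F$ the standard basis. A nonzero difference of points of $X$ has at least two nonzero entries. Its support therefore meets at least $\sigma+L=\sigma+M-1$ of the sets $B_i$, as required. The resulting $L+1$ solutions are nonzero on $N$, so their excesses are the sums in (11). ■

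*Proof of Theorem 4:* Put $\delta=\varepsilon/2$ and $\eta=\delta/2$, so that $(1+\delta)(2-\eta)\ge2+\delta$. Take $\Delta$ and $k_0$ from Lemma 3, and set

$$k=\Big\lfloor\frac{\delta^2K}{50\Delta}\Big\rfloor,\qquad M=\Delta k\le\frac{\delta^2K}{50}.$$

For $K_0$ large enough, $k\ge k_0$. Let $X\subseteq\mathbb R^M$ be given by Lemma 3, and let $F\subseteq X$ consist of $2^k$ points with exactly $k$ nonzero entries.

With $\mathbf y$ as in (8), form independent random sets $B_1,\dots,B_m\subseteq[M]$. Each element belongs to $B_i$ independently, with probability $1-y_i^{(1+\delta)/k}$. For nonempty $T\subseteq[M]$,

$$\Pr(B_i\cap T=\emptyset)=y_i^{(1+\delta)|T|/k}. \tag{12}$$

For $i\in N$ we have $y_i=0$, and hence $B_i=[M]$.

*Step 1: Large sets meet many $B_i$.* Fix $T$ with $|T|\ge(2-\eta)k$. By (12), the number of sets $B_i$ that miss $T$ is stochastically dominated by a sum $Z$ of independent Bernoulli variables with means $y_i^{2+\delta}$. On $[0,1]$ we have $y^\delta\le1-\delta(1-y)$ and $1-y^{2+\delta}\le3(1-y)$. These give

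$$\mathbb EZ\le m-\sigma-\delta K,\qquad \operatorname{Var}Z\le3K.$$

Bernstein's inequality [18] states that, for such a sum and $u>0$,

$$\Pr(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u^2}{2\operatorname{Var}Z+2u/3}\Big).$$

With $u=\delta K/2$, the right side is at most $e^{-\delta^2K/25}$.

Let $\mathcal G$ be the event that every $T$ with $|T|\ge(2-\eta)k$ meets at least $\sigma+\delta K/2$ of the sets $B_i$. A union bound gives

$$\Pr(\mathcal G^c)\le2^Me^{-\delta^2K/25}\le e^{-\delta^2K/50}.$$

Since $\delta K/2\ge M$, the hypothesis of Lemma 2 holds on $\mathcal G$.

*Step 2: Many points of $F$ have small cost.* For $\mathbf x\in F$, put

$$f(\mathbf x)=\sum_{i:\,B_i\cap\operatorname{supp}\mathbf x\ne\emptyset}v_i.$$

By (12) and Bernoulli's inequality,

$$\mathbb Ef(\mathbf x)=\sum_iv_i\big(1-y_i^{1+\delta}\big)\le(1+\delta)J.$$

Since $J>0$, Markov's inequality gives

$$\Pr\big(f(\mathbf x)\le(1+\varepsilon)J\big)\ge\frac{\delta}{1+2\delta}\ge\frac\delta2 .$$

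Let $\Phi$ be the fraction of points of $F$ with $f(\mathbf x)\le(1+\varepsilon)J$. For $K_0$ large enough,

$$\mathbb E[\Phi\,\mathbf 1_{\mathcal G}]\ge\frac\delta2-e^{-\delta^2K/50}\ge\frac\delta4.$$

Hence some outcome lies in $\mathcal G$ and has $\Phi\ge\delta/4$.

*Step 3: Building the system.* Apply Lemma 2 to this outcome. Each solution $\mathbf s_{\mathbf x}$ is nonzero on $N$, so $\operatorname{ex}(\mathbf s_{\mathbf x})=f(\mathbf x)$ by (4). The resulting full-spark system has at least $(\delta/4)2^k$ solutions of excess at most $(1+\varepsilon)J$. For $K_0$ large enough, this number is at least $2^{cK}$ with $c=\delta^2/(100\Delta)$. All the requirements on $K_0$ depend only on $\varepsilon$. ■

*Proof of Corollary 1:* For (a), take $L=\lfloor1/\varepsilon\rfloor$. Since $J>0$, we have $(1-\varepsilon)J<\frac L{L+1}J\le J_L$, and Theorem 2 applies.

For (b), we bound $K$ from below. If $\theta>2v_m$ in (8), then all $y_i<1/2$, and so $K\ge(m-\sigma)/2$. Otherwise $y_i\ge1/(2\rho)$ for all $i\notin N$, and

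$$K\ge\frac1{4\rho^2}\sum_{i\notin N}(1-y_i)\ge\frac1{8\rho^2}\sum_{i\notin N}(1-y_i^2)=\frac{\sigma-t}{8\rho^2}.$$

In both cases $K\ge\alpha m/(8\rho^2)$. Theorem 4 now gives the claim with $c'=c\alpha/(8\rho^2)$. ■
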